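# How Long Does a Softmax Attention Layer Take to Learn? A Random Exponent for Single-Location Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-location regression, an attention layer must find one informative token among $L$ tokens in $\mathbb R^d$. Dohmatob (2025) studied softmax attention on this task through the random energy model and described the stationary points of a mean-field training dynamics. We ask how long training takes from a random initialization, and whether this time is self-averaging. It is not, even on a logarithmic scale. For gradient flow on the exact population risk, and for sequence lengths from $L=d$ to $L=e^{\Theta(d)}$, we prove that the training time is $L^{\kappa+o(1)}/d$, where the exponent $\kappa$ remains random as $d\to\infty$. With positive probability the key first moves away from the teacher, by an amount decided by two initial overlaps of size $d^{-1/2}$. We determine the law of $\kappa$ at every temperature. For sub-exponential lengths it has a closed form with a power-law tail. Thus, when $L$ is polynomial in $d$, no polynomial bound on the training time holds with probability tending to one, although the limiting exponent is almost surely finite.

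## 1 Introduction

The single-location regression problem of Marion et al. [2025] isolates a basic function of attention. One token in a sequence carries a mark in a hidden direction $u_*$, and the label is the projection of that token on a second hidden direction $v_*$. Dohmatob [2025] considered the following student model, whose key $u$ and value $v$ are unit vectors:

$$\textbf{Softmax Self-Attention: } f(X;u,v)=\sum_{\ell=1}^L p_\ell\, x_\ell^\top v,\qquad p_\ell=\frac{e^{\lambda x_\ell^\top u}}{\sum_{\ell'}e^{\lambda x_{\ell'}^\top u}},\qquad \lambda=\beta\sqrt d. \tag{1}$$

Much of the theory of this task is developed on the invariant manifold
$$\mathcal M=\{(u,v): u^\top v=u^\top v_*=v^\top u_*=0\}.$$
A random initialization lies within $O(d^{-1/2})$ of $\mathcal M$. We ask: *does so small a displacement affect how long training takes?*

It affects the exponent, and the reason is easiest to see when the softmax selects a single token. Put $z=\sqrt d\,v^\top u_*$, which is asymptotically standard normal at initialization. In the notation of Section 3, selecting a wrong token costs about $1+\gamma^2$ in squared error. Selecting the right token costs about $2\gamma^2+(1-\gamma^2)z^2$, because the mark leaks into the output. If $|z|>1$, the right token is the worse choice, and the key learns to avoid it. But $z$ is corrected only through sequences in which the right token is selected, and avoidance makes these rarer. The training time is set by how far the key retreats before $z$ is repaired.

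**Main Contributions.**

- *A Limit Law for the Training Time.* Whenever the task is realizable, the time $T$ needed to reach a small risk satisfies $\log(dT)/\log L\Rightarrow\kappa$. Here $\kappa$ is a function of two independent Gaussians, computed from a three-dimensional ODE (Proposition 4). It is never deterministic (Corollary 3).
- *Heavy Tails at Sub-exponential Lengths.* If $\log L=o(d)$ and $\gamma^2=1/2$, for example, then $\kappa=2$ when $|z|\le1$, and $\kappa=2e^{(z^2-1)/2}/|z|$ otherwise (Corollary 1).
- *Macroscopic Retreat at Exponential Lengths.* If $L=e^{\alpha d}$, then $u^\top u_*$ comes within any given distance of $-1$ with positive probability. At high temperature, we give the law of the retreat explicitly. There, changing the sign of the initial value vector changes the training time by a factor exponential in $d$ (Corollary 2).

## 2 Related Work

Marion et al. [2025] prove convergence of pointwise attention started on $\mathcal M$. Duranthon et al. [2025] treat softmax attention at bounded length, restricting their population analysis to the analogous manifold and checking its stability numerically. Pantea and Dieuleveut [2026] use a penalty to steer axial attention towards such a manifold.

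The closest work is Dohmatob [2025]. From it we take the model, its scaling, the link with the random energy model (REM) of Derrida [1981], and the realizability condition. It classifies the stationary points of a surrogate risk, also off $\mathcal M$, but gives no training time. The surrogate replaces the weight of the secret token by a deterministic value. Gradients on the plateau come from rare sequences, so we work with the exact risk instead.

For a model with a fixed relevant position, Zucchet et al. [2025] derive a deterministic power law for the plateau length by linearization. Sagitova et al. [2026] conjecture that the rescaled time of head specialization concentrates at fixed $L$. In single-index models, the exponent of the escape time is deterministic [Ben Arous et al., 2021], and the initialization enters at lower order [Arnaboldi et al., 2023]. Baherwani et al. [2026] study the random emergence of sparse attention empirically. That a softmax can suppress the correct option and then starve it of gradient is known in policy optimization [Mei et al., 2020]. To our knowledge, no earlier work obtains a non-degenerate limit law for the exponent of the training time of attention.

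REM methods have also been applied to retrieval and signal propagation [Lucibello and Mézard, 2024, Giorlandino and Goldt, 2025, Park, 2026]. The idea of magnifying overlaps of size $d^{-1/2}$ to obtain an effective dynamics appears in Ben Arous et al. [2022].

## 3 Preliminaries

### 3.1 Problem Setup

**Data Distribution.** Fix orthonormal $u_*,v_*\in\mathbb R^d$, constants $\beta>0$ and $\gamma\in(0,1)$, and set $c=\sqrt{1-\gamma^2}$. The index $\ell_*$ is uniform on $[L]$. Given $\ell_*$, the tokens are independent, with
$$x_{\ell_*}\sim\mathcal N(c\sqrt d\,u_*,\gamma^2I_d),\qquad x_\ell\sim\mathcal N(0,I_d)\quad(\ell\ne\ell_*).$$
The label is $x_{\ell_*}^\top v_*$ plus independent centered noise. We work in the regime
$$d\to\infty,\qquad L\ge d,\qquad N:=\log L,\qquad N/d\to\alpha\in[0,\infty). \tag{2}$$

**Risk and Training.** The excess risk is $R(u,v)=\mathbb E(f(X;u,v)-x_{\ell_*}^\top v_*)^2$. We run the gradient flow
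$$(\dot u,\dot v)=-\nabla R(u,v), \tag{3}$$
where $\nabla$ is the Riemannian gradient on $S_{d-1}^2$. The vectors $u(0),v(0)$ are independent and uniform. The training time is $T_\varepsilon=\inf\{t:R(u(t),v(t))\le\varepsilon\}$.

### 3.2 Overlaps and Thermodynamic Parameters

The five overlaps are
$$\mu=u^\top u_*,\quad \nu=v^\top v_*,\quad \zeta=v^\top u_*,\quad \eta=u^\top v_*,\quad \rho=u^\top v.$$
We rescale three of them:
$$y=\mu\sqrt{d/N},\qquad z=\sqrt d\,\zeta,\qquad w=\sqrt d\,\eta .$$
With the convention $1/0=\infty$, define
$$\sigma=\frac{\sqrt\alpha}{\beta},\qquad r=\min\Big(\frac1\sigma,\sqrt2\Big),\qquad m=\sigma r,\qquad \Psi=\frac1r+\frac r2,\qquad y_c=\frac\Psi c .$$
The *high-temperature* phase is $m=1$, that is, $\beta\le\sqrt{2\alpha}$. The *frozen* phase is $m<1$, and includes $\alpha=0$.

**Condition 1 (Realizability).** $\mu_c:=\sqrt\alpha\,y_c<1$.

This is the condition $c>\psi$ of Dohmatob [2025]. It always holds when $\alpha=0$.

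## 4 An Effective Flow on the Plateau

### 4.1 Exact Representation of the Risk

Write $x_{\ell_*}^\top u=c\sqrt d\mu+\gamma G$, and let $g_1,\dots,g_{L-1}$ be the scores $x_\ell^\top u$ of the other tokens. The variables $G,g_j$ are independent standard normals. Set
$$Z=\sum_je^{\lambda g_j},\qquad q_j=\frac{e^{\lambda g_j}}Z,\qquad M=\sum_jq_jg_j,\qquad Y=\sum_jq_j^2 .$$
The weight of the secret token and its mean are
$$p=\frac{1}{1+Ze^{-\lambda(c\sqrt d\mu+\gamma G)}},\qquad P=\mathbb Ep .$$

**Proposition 1.** *With $H=czp+\rho(\gamma pG+(1-p)M)$,*
$$R=\gamma^2+\mathbb EH^2-2\gamma\eta\,\mathbb E[GH]+(1-\rho^2)\,\mathbb E[\gamma^2p^2+(1-p)^2Y]-2\gamma^2(\nu-\rho\eta)P. \tag{4}$$

*Proof.* Given $\ell_*$ and the scores, the error $f-x_{\ell_*}^\top v_*$ has mean $H-\gamma\eta G$ and variance
$$\gamma^2\big(\|pv-v_*\|^2-(p\rho-\eta)^2\big)+(1-\rho^2)(1-p)^2Y.$$
Add the squared mean to the variance and take expectations. ∎

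We call $\Gamma:=\gamma^2+\mathbb EY-R$ the *gain*. It is nondecreasing along (3).

### 4.2 Main Idea: Tilting the Random Energy Model

While $P$ is small, the gradient is governed by the tilted law $dQ=p\,d\mathbb P/P$. Put $\bar G=\mathbb E_QG$ and
$$\xi(y)=\min\Big\{\frac{(\Psi-cy)_+}{\gamma},\frac\gamma\sigma\Big\},\qquad \theta(y)=\frac{\sigma\xi}{\gamma},\qquad I(y)=\frac{\xi\,(\Psi-cy)}{\gamma}-\frac{\xi^2}2 .$$
Then $I'=-c\xi/\gamma$. So $I$ is strictly decreasing for $y<y_c$, and it vanishes for $y\ge y_c$.

**Proposition 2.** *The following hold in the regime (2).*

- (A) *Uniformly for $y$ in compact sets,*
$$\frac{\log P}{N}\to-I(y),\quad \frac{\bar G}{\sqrt N}\to\xi(y),\quad \mathbb E_Q(1-p)\to\theta(y),\quad \mathbb E_Q[(2-p)Y]\to1-m.$$
- (B) *For every $y$, $\operatorname{Var}_QG\le1$. Moreover, $\bar G$ and $\mathbb E_Q(1-p)$ are nonincreasing in $y$.*
- (C) *We have $\mathbb EY\to1-m$. For each fixed $j\ge1$, $M/\sqrt N\to r$ in $L^j(\mathbb P)$, and in $L^j(Q)$ uniformly for $y$ bounded below. Also $\|G\|_{L^j(Q)}\le C_j\sqrt{1+\log(1/P)}$.*

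The proof is in Appendix A.

### 4.3 Equations of Motion

Define the following functions of $(y,z,w)$:
$$a=c\gamma\sqrt\alpha\,\xi,\qquad k=c^2(1-\theta),\qquad h_0=1-m-\gamma^2(1-\theta),$$
$$h=h_0+2azw-kz^2,\qquad F=\frac{c\,\xi\,h}{2\gamma}.$$
The function $h$ is the limit of $\Gamma/P$ on the plateau. It measures the benefit of attending to the secret token. In the clock $d\tau=2dP\,dt$, we will show that (3) converges to
$$\begin{aligned}
y'&=(1-\alpha y^2)F,\\
z'&=(1-\tfrac12\alpha y^2)(aw-kz)-\tfrac12\alpha yzF,\\
w'&=az-\alpha ywF,
\end{aligned}\qquad\qquad (y,z,w)(0)=(0,z_0,w_0). \tag{5}$$

**Proposition 3.** *For Lebesgue-almost every $(z_0,w_0)$, there is a finite $\tau_0\ge0$ such that $h<0$ before $\tau_0$ and $h>0$ after it. Thus $y$ first decreases to $y_\star:=y(\tau_0)\in(-1/\sqrt\alpha,0]$. It then increases through every level below $y_{\max}:=\min(y_c,1/\sqrt\alpha)$.*

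The proof is in Appendix B.

## 5 Learning and Optimization

### 5.1 The Limit Law

Let $z_0,w_0$ be independent standard normals, and define
$$\kappa:=I\big(y_\star(z_0,w_0)\big).$$
Our main result is the following. All convergences in it hold in distribution, jointly with $(z(0),w(0))\Rightarrow(z_0,w_0)$.

**Proposition 4.** *Consider the flow (3) in the regime (2).*

- (A) *Fix $\bar y\in(0,y_{\max})$, and let $t_{\bar y}$ be the first time that $y\ge\bar y$. Then*
$$\inf_{t\ge0}y(t)\Rightarrow y_\star,\qquad \frac{\log(d\,t_{\bar y})}{\log L}\Rightarrow\kappa .$$
*Uniformly on $[1,t_{\bar y}]$, the risk tends to $\gamma^2+1-m$.*
- (B) *Under Condition 1, for every $\varepsilon\in(0,\gamma^2)$,*
$$\frac{\log(d\,T_\varepsilon)}{\log L}\Rightarrow\kappa .$$

*Proof Sketch.* The overlap $\rho$ relaxes quickly, and the other overlaps then follow (5). Since $2d\,t=\int d\tau/P$, the elapsed time is dominated by the turning point, where $P=L^{-\kappa+o(1)}$. Near $y_c$ the ODE ceases to apply. There we show that the flow is repelled from every approximate stationary point of non-negligible risk. Full proofs are in Appendices C and D.

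Part (A) does not need Condition 1. When realizability fails, the key still reaches any prescribed overlap $\mu<1$, while the risk remains on its plateau.

### 5.2 Explicit Laws

**Corollary 1 (Sub-exponential lengths).** *If $\alpha=0$, then for every $\beta>0$,*
$$\kappa=\begin{cases}\gamma^{-2},&|z_0|\le1,\\[2pt] \gamma^{-2}\exp\Big(\dfrac{c^2}{2\gamma^2}\big(z_0^2-1-\log z_0^2\big)\Big),&|z_0|>1.\end{cases}$$
*In particular, $\mathbb P(\kappa>x)=x^{-\gamma^2/c^2+o(1)}$ as $x\to\infty$.*

Take $L=d$ and $\gamma^2=1/2$. In the limit, about 68% of initializations train in time $d^{1+o(1)}$. About 4.6% need more than $d^{3.48}$, and about 0.27% need more than $d^{35}$.

**Corollary 2 (High temperature).** *Suppose $\beta\le\sqrt{2\alpha}$. Put $b=c\beta$ and*
$$A_1(x)=\frac{x}{\sqrt{1-x^2}}+\arcsin x,\qquad A_2(x)=\frac{x}{1-x^2}+\operatorname{artanh}x .$$
*Then $\inf_t\mu(t)\Rightarrow-D$ and $\kappa=1+(b^2/2+bD)/\alpha$, where*
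$$D=\mathbf 1\{z_0w_0<0\}\,\min\big\{A_1^{-1}(bz_0^2),\,A_2^{-1}(bw_0^2)\big\}.$$

Replacing $v(0)$ by $-v(0)$ changes the sign of $z_0$. In this phase, exactly one of the two initializations retreats macroscopically.

**Corollary 3 (All phases).** *The law of $\kappa$ has an atom at $I(0)$, of mass $\mathbb P(h(0,z_0,w_0)>0)\in(0,1)$. Its support is $[I(0),I(-1/\sqrt\alpha)]$ if $\alpha>0$, and $[I(0),\infty)$ if $\alpha=0$. Consequently, under Condition 1,*
$$\liminf\frac{\log(d\,\mathbb ET_\varepsilon)}{\log L}\ge I(-1/\sqrt\alpha),$$
*where the right side is $+\infty$ when $\alpha=0$.*

The three corollaries are proved in Appendix B.

**Remark 1.** In the frozen phase $h(0,0,0)>0$, so (5) does not retreat from the initial condition that corresponds to $\mathcal M$. The retreat is caused by the displacement of order $d^{-1/2}$.

## 6 Concluding Remarks

A high-dimensional limit usually erases the randomness of the initialization. Here the mark has size $\sqrt d$, so microscopic overlaps decide whether attending to the secret token helps or hurts. The softmax turns that decision into a power of the sequence length. Because $\kappa$ has an atom at its minimum, the best of $O(\log(1/\delta))$ parallel runs attains the exponent $I(0)$ with limiting probability at least $1-\delta$.

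**Limitations and Future Directions.** We treat population gradient flow with a linear link and fixed $\beta$. We determine times up to factors $L^{o(1)}$, and we do not quantify finite-size corrections. Stochastic gradients, adaptive step sizes and nonlinear links may change the law of the exponent, and remain open.

# Appendix

The notation $\tilde O$ hides fixed powers of $N$. Subscripts on $R$ and $\Gamma$ denote partial derivatives of formula (4) in the five overlaps. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. We use the following published facts.

1. Marginals of log-concave functions are log-concave [Prékopa, 1973].
2. An increasing and a decreasing function of independent variables have nonpositive covariance [Harris, 1960].
3. Under the standard Gaussian measure, Talagrand's inequality holds with a universal constant $C$ [Cordero-Erausquin and Ledoux, 2012]:
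$$\operatorname{Var}\phi\le C\sum_j\frac{\|\partial_j\phi\|_2^2}{1+\log(\|\partial_j\phi\|_2/\|\partial_j\phi\|_1)}.$$
4. The function $\varphi/\bar\Phi$ is convex, with derivative in $(0,1)$ [Sampford, 1953].

## A The Tilted Random Energy Model

The weight $p$ depends on $(\mu,G)$ only through $c\sqrt d\mu+\gamma G$. For a polynomial $\pi$ and a polynomial $\phi$ in $(p,M,Y)$, Gaussian integration by parts therefore gives
$$\partial_\mu\mathbb E[\phi\,\pi(G)]=\frac{c\sqrt d}{\gamma}\,\mathbb E\big[\phi\,(G\pi(G)-\pi'(G))\big]. \tag{6}$$
It also gives $\mathbb E[pG]=\lambda\gamma\,\mathbb E[p(1-p)]$. Since $\partial_{g_j}q_j=\lambda q_j(1-q_j)$ and $\partial_{g_j}p=-\lambda p(1-p)q_j$, we likewise obtain
$$\mathbb EM=\lambda(1-\mathbb EY),\qquad \mathbb E_QM=\lambda\big(1-\mathbb E_Q[(2-p)Y]\big). \tag{7}$$

### A.1 Proof of Proposition 2

**Free energy.** For $0<x<r$, the number of $j$ with $g_j\ge x\sqrt N$ is binomial with mean $L^{1-x^2/2+o(1)}$. When it is at least half its mean,
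$$\frac{\log Z}{\lambda\sqrt N}\ge x+\sigma(1-x^2/2)-o(1).$$
The expression $x+\sigma(1-x^2/2)$ tends to $\Psi$ as $x\uparrow r$. For the upper bound, take $m'=\min(1,\sqrt{2N}/\lambda)$. Then $m'\lambda\sim r\sqrt N$, and subadditivity gives $\mathbb EZ^{m'}\le L^{1+r^2/2+o(1)}$. By the Chernoff and Markov inequalities, for each $\delta>0$ there is $\delta'>0$ such that, for large $d$,
$$\mathbb P\Big(\frac{\log Z}{\lambda\sqrt N}<\Psi-\delta\Big)\le e^{-L^{\delta'}},\qquad \mathbb P\Big(\frac{\log Z}{\lambda\sqrt N}>\Psi+\delta\Big)=o(1). \tag{8}$$

**The exponent.** The logistic function lies between $\frac12\min(1,e^x)$ and $\min(1,e^x)$. By (8), we may replace $\log Z$ by $\lambda\sqrt N(\Psi\pm\delta)$ when bounding $P$. Laplace's method in $G$ then gives
$$-\frac{\log P}{N}\to\min_x\Big\{\frac{x^2}2+\frac{(\Psi-cy-\gamma x)_+}{\sigma}\Big\}=I(y).$$
For $\sigma=0$, the second term is read as the constraint $\gamma x\ge\Psi-cy$.

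The function $\log p$ is jointly concave in $(y,G,g)$. By Fact 1, $\log P$ is concave in $y$. By (6),
$$\partial_y\log P=\frac{c\sqrt N}{\gamma}\bar G,\qquad \partial_y^2\log P=\frac{c^2N}{\gamma^2}(\operatorname{Var}_QG-1).$$
Together with $\mathbb E_Q(1-p)=\bar G/(\lambda\gamma)$, this proves (B). Concave functions that converge to a $C^1$ limit converge locally uniformly, together with their derivatives. This proves the first three limits in (A).

**The mean energy.** The free energy also tends to $\Psi$ in $Q$-probability, uniformly for $y$ bounded below. For the lower tail, use $Q\le\mathbb P/P$ and (8). For the upper tail, use Fact 2, since $p$ decreases in each $g_j$. The same arguments apply under $Q$ to the partition function at any inverse temperature $B\sqrt N$.

If $\sigma>0$, then $M/\sqrt N$ is the derivative at $B=\lambda/\sqrt N$ of the convex function $N^{-1}\log\sum_je^{B\sqrt Ng_j}$. The limit of this function is $C^1$, with derivative $\min(B,\sqrt2)$. If $\sigma=0$, use instead that $\log Z-\lambda M$ is the entropy of $(q_j)$, which lies in $[0,N]$. In both cases $M/\sqrt N\to r$ in probability under $\mathbb P$ and under $Q$.

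The bounds
$$Q(|M|>x\sqrt N)\le 2L^{1-x^2/2}/P,\qquad Q(|G|>x)\le2e^{-x^2/2}/P,$$
and their analogues under $\mathbb P$, give the moment statements. The two limits involving $Y$ follow from (7). ∎

### A.2 Derivatives of the Gain

Separating the terms of (4) that contain $p$, we get
$$\Gamma=-K\rho^2+\mathbb E[p\,\Pi],\qquad K=\mathbb EM^2-\mathbb EY\sim r^2N, \tag{9}$$
where $\Pi$ is a fixed polynomial in $(p,Y,G,M,z,\eta,\nu,\rho)$. At $\rho=0$, we have $\Gamma=Ph_d$, with
$$h_d=\mathbb E_Q[(2-p)Y]+2\gamma^2\nu+2c\gamma\bar Gz\eta-(\gamma^2+c^2z^2)\,\mathbb E_Qp .$$
Still at $\rho=0$, formula (6) and $\operatorname{Var}_QG\le1$ give
$$\begin{aligned}
\Gamma_\mu&=\frac{c\sqrt d}\gamma P\big(\bar Gh_d+O(1+z^2)\big),&\Gamma_\eta&=2c\gamma P\bar Gz,\\
\Gamma_\zeta&=2\sqrt d\,P\big(c\gamma\bar G\eta-c^2z\,\mathbb E_Qp\big),&\Gamma_\nu&=2\gamma^2P .
\end{aligned}\tag{10}$$
The last identity holds for every $\rho$. For $y$ bounded below and arbitrary values of the other overlaps, (4) also gives
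$$\Gamma\le P\big(\tilde O(1+|z|)-c^2z^2\,\mathbb E_Qp\big). \tag{11}$$
In particular, $\Gamma\le\tilde O(P)$ for bounded $y$. Indeed, $|z|\le\sqrt d=\tilde O(1)$ if $\alpha>0$, and $\mathbb E_Qp\to1$ if $\alpha=0$.

## B Analysis of the Effective Flow

### B.1 Proof of Proposition 3 and Corollaries 1 and 2

**The case $\alpha=0$.** Here $z=z_0e^{-c^2\tau}$, $h=c^2(1-z^2)$ and $I=\xi^2/2$. Hence
$$(\log I)'=\frac{c^4}{\gamma^2}(z^2-1),\qquad I(0)=\gamma^{-2}.$$
So $I$ increases while $|z|>1$ and then decreases to zero. If $|z_0|>1$, then
$$\int_0^{\tau_0}(z^2-1)\,d\tau=\frac{z_0^2-1-\log z_0^2}{2c^2}.$$
This proves Proposition 3 in this case. With the Gaussian tail estimate, it also proves Corollary 1.

From now on, let $\alpha>0$ and $(z_0,w_0)\ne0$.

**One change of sign.** Put $\tilde z=z(1-\alpha y^2)^{-1/4}$ and $\tilde w=w(1-\alpha y^2)^{-1/2}$. This removes the terms containing $F$, so $(\tilde z,\tilde w)$ solves a linear system whose matrix depends only on $y$. Thus $(z,w)$ never vanishes, and it cannot blow up while $\alpha y^2$ stays away from $1$. Also $y$ never reaches $y_c$, where the Lipschitz function $\xi$ vanishes.

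Since $F$ is a multiple of $h$, differentiation gives, for almost every $\tau$,
$$h'=\Theta h+(2-\alpha y^2)(aw-kz)^2+2a^2z^2,$$
with $\Theta$ locally bounded. Hence $he^{-\int\Theta}$ is strictly increasing. So $h$ changes sign at most once, from negative to positive.

**The retreat ends: frozen phase.** Here $h_0=\min(1-m,\,c^2-\sigma cy)$ for $y\le y_c$. So $h_0(y)\ge h_0(0)>0$ for $y\le0$. While $h<0$, we have $yF\ge0$ and
$$azw-kz^2=\tfrac12(h-h_0-kz^2)\le-\tfrac12h_0(0).$$
Therefore $(z^2)'\le-h_0(0)/2$ and $(w^2)'\le2a|zw|$. The retreat lasts at most $2z_0^2/h_0(0)$, and $z,w,F$ remain bounded during it. In particular $y_\star>-1/\sqrt\alpha$.

**The retreat ends: high temperature.** For $y\le0$, we have $\theta=1$, $k=h_0=0$ and $a=b\gamma^2$. So a retreat occurs exactly when $z_0w_0<0$. With $\mu=\sqrt\alpha y$, system (5) gives
$$\mu'=b(1-\mu^2)\,azw,\quad (z^2)'=(2-\mu^2-b\mu z^2)\,azw,\quad (w^2)'=(2-2b\mu w^2)\,azw.$$
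Since $A_1'=(2-\mu^2)(1-\mu^2)^{-3/2}$ and $A_2'=2(1-\mu^2)^{-2}$, we obtain
$$\frac{bz^2}{\sqrt{1-\mu^2}}=bz_0^2+A_1(\mu),\qquad \frac{bw^2}{1-\mu^2}=bw_0^2+A_2(\mu).$$
Thus $zw$ first vanishes at $\mu=-D$. Outside a null set of initial data, exactly one of $z,w$ vanishes there. If the retreat lasted forever, then $\mu\to-D$, and that coordinate would tend to zero while its derivative had a nonzero limit. This is impossible. Finally, $I(-D/\sqrt\alpha)=1+(b^2/2+bD)/\alpha$, which gives Corollary 2.

**The ascent.** Suppose that $y\uparrow y_\infty<y_{\max}$. Then $\int_{\tau_0}^\infty h\,d\tau<\infty$. The matrix of the linear system converges to a matrix with negative determinant. The direction of $(\tilde z,\tilde w)$ therefore solves a scalar equation whose limit has just two rest points on the projective line, one attracting and one repelling. So the direction converges to an eigendirection, and the norm grows or decays exponentially accordingly.

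In the expanding eigendirection, $zw>0$ and $z(aw-kz)>0$. This would give $h\to\infty$. Hence $(z,w)\to0$ along the contracting eigendirection, where $zw<0$, and $h_0(y_\infty)=0$.

At high temperature $h_0\le0$, so this contradicts $h>0$. In the frozen phase, it forces convergence to the single point $(c/\sigma,0,0)$. The field is smooth near this point, which is a hyperbolic equilibrium with an unstable direction. By the stable manifold theorem, and because the flow is locally bi-Lipschitz, the points attracted to it form a null subset of $\mathbb R^3$. That set is invariant, and the flow crosses $\{y=0\}$ transversally outside the curve $\{h=0\}$. So it meets this plane in a set of zero area. ∎

### B.2 Proof of Corollary 3

We have $\kappa=I(0)$ exactly when $h(0,z_0,w_0)\ge0$. This quadratic polynomial takes both signs, which gives the atom. For the support, the explicit formulas leave only the frozen phase with $\alpha>0$. There $y_\star$ is continuous on $\mathbb R^2\setminus\{0\}$, because $h$ changes sign strictly and in finite time. It suffices to show that $\sqrt\alpha y_\star\to-1$ as $z_0=-w_0\to\infty$.

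Suppose not. Then $\int_0^{\tau_0}|F|\,d\tau$ is bounded along a subsequence. Choose $C_1\ge1$ with $a(0)C_1^2\ge1$. During the retreat, as long as $z\ge C_1$ and $w\le-C_1$, we have $|h|\ge\frac12(2a|zw|+kz^2)$. Hence $|z'/z|+|w'/w|\le C|F|$. For large $z_0$, neither $|z|$ nor $|w|$ can then fall to $C_1$ by time $\tau_0$. This contradicts $h(\tau_0)=0$.

The bound on $\mathbb ET_\varepsilon$ follows from Proposition 4(B) and the support. ∎

## C Proof of Proposition 4(A)

The five overlaps obey a closed system. Multiplied by $\sqrt d$, their initial values converge to independent standard normals. By Skorokhod's representation, it suffices to treat deterministic initializations whose overlaps are all $O(d^{-1/2})$ and for which $(z,w)\to(z_0,w_0)$, a point covered by Proposition 3.

### C.1 Step 1: Removing the Fast Variable

Define the symmetric orthonormalization [Löwdin, 1950] by
$$\hat u\pm\hat v=(u\pm v)/\sqrt{1\pm\rho}.$$
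Hats on overlaps refer to $(\hat u,\hat v)$. To first order in $\rho$, we have $\hat u=u-\rho v/2$ and $\hat v=v-\rho u/2$. The field $\nabla\rho=(v-\rho u,\,u-\rho v)$ preserves the directions of $u+v$ and $u-v$, so it fixes $(\hat u,\hat v)$. We may write $(\dot u,\dot v)=\Gamma_\rho\nabla\rho+U$, where
$$U=\big(\Gamma_\mu(u_*-\mu u)+\Gamma_\eta(v_*-\eta u),\ \Gamma_\zeta(u_*-\zeta v)+\Gamma_\nu(v_*-\nu v)\big).$$
Only $U$ moves the hatted overlaps.

Let $\chi=(y,z,w,\sqrt d\nu)$ and $\tau(t)=\int_0^t2dP$. Since $P$ is bounded below at fixed $d$, this clock is unbounded. Fix $\bar y<y_1<y_2<y_{\max}$, and let $\tau_1$ be the time at which (5) reaches $y_1$. We stop the flow when $\tau=\tau_1$, $y=y_2$, $|\rho|=1/2$ or $\|\hat\chi\|=C_0$, where $C_0$ is a large constant.

Until then, $y$ is bounded and $P$ is at most a negative power of $L$. Also $\mu,\nu,\zeta,\eta=\tilde O(d^{-1/2})$. By (6), (9) and Proposition 2(C),
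$$\Gamma_\mu,\ \Gamma_\zeta=\sqrt d\,\tilde O(P),\qquad \Gamma_\eta,\ \Gamma_\nu,\ \Gamma_\rho+2K\rho=\tilde O(P).$$
The same bounds hold for the $\rho$-derivatives of these quantities. Hence $\dot\rho=-4K\rho(1-\rho^2)+\tilde O(P)$, and
$$|\rho(t)|\le|\rho(0)|e^{-3Kt}+\tilde O\big(\max_{s\le t}P(s)\big). \tag{12}$$
In particular, $\sqrt N\rho$ and $\chi$ are bounded, and $\|\chi-\hat\chi\|=O\big(|\rho|(1+\sqrt N|\hat y|)\big)$.

### C.2 Step 2: Convergence to the Effective Flow

At $\rho=0$, put $\Sigma=\frac12(\zeta\Gamma_\mu+\nu\Gamma_\eta+\mu\Gamma_\zeta+\eta\Gamma_\nu)$. Then
$$\begin{aligned}
\dot{\hat\mu}&=(1-\mu^2)\Gamma_\mu-\mu\eta\Gamma_\eta-\zeta\Sigma,&\dot{\hat\eta}&=(1-\eta^2)\Gamma_\eta-\mu\eta\Gamma_\mu-\nu\Sigma,\\
\dot{\hat\zeta}&=(1-\zeta^2)\Gamma_\zeta-\zeta\nu\Gamma_\nu-\mu\Sigma,&\dot{\hat\nu}&=(1-\nu^2)\Gamma_\nu-\zeta\nu\Gamma_\zeta-\eta\Sigma .
\end{aligned}$$
By (10) and Proposition 2, uniformly for bounded $\chi$, we have $h_d=h+o(1)$ and
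$$\Gamma_\mu=2\sqrt{dN}P\,(F+o(1)),\qquad \Gamma_\zeta=2\sqrt dP\,(aw-kz+o(1)),$$
$$\Gamma_\eta=2\sqrt dP\,(az+o(1)),\qquad \Sigma=\sqrt NP\,\big(zF+y(aw-kz)+o(1)\big).$$
Substitute these expressions and divide by $2dP$. For $\rho\ne0$, the bounds of Step 1 add an error $\tilde O(|\rho|)$. Writing $\mathcal F$ for the vector field in (5), we get
$$\frac{d\hat\chi}{d\tau}=\big(\mathcal F(y,z,w),\,0\big)+o(1)+\tilde O(|\rho|). \tag{13}$$

There is $\delta>0$ such that $dP\le L^{-2\delta}$ whenever $y=o(1)$. For $\alpha>0$ this holds because $d=L^{o(1)}$. For $\alpha=0$ it holds because $d\le L$ and $I(0)>1$. As long as $\tau\le L^{-\delta}$, equation (13) moves $\hat\chi$ by $o(1)$. It follows that $\tau(1)\le L^{-\delta}$, and that both $\chi$ and $\hat\chi$ move by $o(1)$ during $t\in[0,1]$.

For $t\ge1$, (12) makes $\rho$ smaller than a negative power of $L$. Since $\mathcal F$ is locally Lipschitz, Grönwall's inequality shows that $(y,z,w)$ converges to the solution of (5) uniformly on $[0,\tau_1]$. In particular, none of the other stopping conditions occurs first.

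### C.3 Step 3: Returning to the Original Clock

The value $\tau(t_{\bar y})$ converges to a limit larger than $\tau_0$. Proposition 2(A) gives
$$2d\,t_{\bar y}=\int_0^{\tau(t_{\bar y})}L^{I(y(\tau))+o(1)}\,d\tau=L^{I(y_\star)+o(1)}.$$
For the lower bound in the last step, restrict the integral to a small interval starting at $\tau_0$. By (9) and (12), $\Gamma\to0$ uniformly on $[1,t_{\bar y}]$. This gives the plateau value.

Since $t_{\bar y}\ge L^{\delta}$, (12) gives $\rho=\tilde O(P)$ at time $t_{\bar y}$. At that time $h$ has a positive limit, so
$$\Gamma=P(h+o(1))=L^{-I(\bar y)+o(1)}.$$
The gain never decreases, and $\Gamma\le\tilde O(P)$ for bounded $y$. Therefore $y$ cannot return to any fixed level below $\bar y$:
$$\Gamma>0\quad\text{and}\quad y\ge\bar y-o(1)\qquad\text{for all }t\ge t_{\bar y}. \tag{14}$$
This also proves that $\inf_ty(t)\to y_\star$. ∎

## D Proof of Proposition 4(B)

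Assume Condition 1. The Riemannian gradient is
$$\nabla_uR=R_\mu u_*+R_\eta v_*+R_\rho v-\Lambda_uu,\qquad \nabla_vR=R_\zeta u_*+R_\nu v_*+R_\rho u-\Lambda_vv, \tag{15}$$
where $\Lambda_u=\mu R_\mu+\eta R_\eta+\rho R_\rho$ and $\Lambda_v=\zeta R_\zeta+\nu R_\nu+\rho R_\rho$. Let $u_\perp,v_\perp$ be the components of $u,v$ orthogonal to $u_*$ and $v_*$. Rotate $u$ and $v$ together in the plane of $v_*$ and a unit vector $n\perp u_*,v_*$. The derivative of $R$ is $n^\top(R_\eta u_\perp+R_\nu v_\perp)$, so
$$\|R_\eta u_\perp+R_\nu v_\perp\|\le\sqrt2\,\|\nabla R\|. \tag{16}$$

Define
$$\Delta=\frac{\log Z-\mathbb E\log Z}\lambda,\qquad \omega=\frac{\lambda^{-1}\mathbb E\log Z-c\sqrt d\mu}{\gamma},\qquad\text{so that}\quad \log\frac p{1-p}=\lambda\big(\gamma(G-\omega)-\Delta\big).$$
We have $\partial_j\Delta=q_j$, with $\mathbb Eq_j=1/(L-1)$ and $\mathbb Eq_j^2=\mathbb EY/(L-1)$. Since $1/(L-1)\le\mathbb EY\le1$, Fact 3 gives
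$$\operatorname{Var}\Delta\le\frac{C\,\mathbb EY}{1+\frac12\log((L-1)\mathbb EY)}=O(1/N). \tag{17}$$
With (8), this gives $\lambda^{-1}\mathbb E\log Z\sim\Psi\sqrt N$. Since $\gamma G-\Delta$ is $\sqrt2$-Lipschitz, Gaussian concentration gives
$$\mathbb E(1-p)\le e^{-\gamma^2\omega^2/16}+e^{-\lambda\gamma|\omega|/2}\qquad(\omega\le0). \tag{18}$$
At $p\equiv1$, formula (4) equals $c^2z^2+2\gamma^2(1-\nu)$. Subtracting this and using (6) and Cauchy–Schwarz, we find that whenever $z=\tilde O(1)$,
$$|R_\mu|/\sqrt d+|R_\rho|=\tilde O\big(\sqrt{\mathbb E(1-p)}\big). \tag{19}$$

### D.1 Step 1: Approximate Stationary Points

**Lemma 1.** *For every $\varepsilon>0$ there is $\delta_0>0$ such that the following holds for large $d$. If $y\ge y_c-\delta_0$, $\Gamma\ge0$, $R\ge\varepsilon$ and $\|\nabla R\|\le P/N$, then $\Lambda_u+\Lambda_v\ge\gamma^2P$.*

*Proof.* It suffices to consider sequences that satisfy $\liminf y\ge y_c$ and the other hypotheses, and to show that $(\Lambda_u+\Lambda_v)/P\to2\gamma^2$. We pass to subsequences freely. In particular, we assume that the overlaps converge and that $\omega$ converges in $[-\infty,\infty]$.

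If $\omega$ is bounded below, then $y\to y_c$ and $\mu\to\mu_c<1$. In Cases 1 and 2 below, we first show that $\zeta,\rho\to0$. The vectors $u_*,u,v$ are then uniformly linearly independent, so (15) gives
$$|R_\mu|+|R_\rho|+|\Lambda_u|\le C|R_\eta|+o(P),\qquad |R_\zeta|\le CP. \tag{20}$$
We then show that
$$\eta\to0,\qquad \lim\nu\le1/2. \tag{21}$$
This is enough. Indeed, (21) gives $u_\perp^\top v_\perp\to0$ and $\|u_\perp\|^2\to1-\mu_c^2>0$. Since $R_\nu=-2\gamma^2P$, (16) yields $R_\eta=o(P)$ and $v_\perp\to0$. So $\nu\to-1$. By (20), $\Lambda_u=o(P)$ and $\Lambda_v\sim2\gamma^2P$.

Put $s=r\sqrt N\rho$.

**Case 1: $\omega\to+\infty$.** At a fixed $\omega$, (17) gives $P\to\bar\Phi(\omega)$ and $\bar G\to\varphi(\omega)/\bar\Phi(\omega)>\omega$. By monotonicity, in the present case $P\to0$ and $\bar G\to\infty$. Since $y\to y_c$, we also have $\mathbb E_Qp\to1$ and $\Xi:=\sqrt{1+\log(1/P)}=o(\sqrt N)$.

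By (4),
$$\Gamma=Ph_d-K\rho^2+s\,\mathbb E[p\,\Pi_1].$$
Here $\Pi_1$ is a polynomial with bounded coefficients in $(p,Y,G,M/\sqrt N,z,s,\eta)$, and $|\mathbb E[p\,\Pi_1]|\le CP(\Xi+|z|+|s|)$. Also $h_d\le C(1+\Xi|z|)-c^2z^2/2$ and $K\rho^2=(1+o(1))s^2$. So $\Gamma\ge0$ implies
$$s^2+Pz^2=O(P\,\Xi^2).$$
Hence $\zeta\to0$, and $s\,\Xi^j\to0$ for each fixed $j$. By (6), the term $s\,\mathbb E[p\,\Pi_1]$ contributes $o(P)$ to each of $\Gamma_\mu/\sqrt d$, $\Gamma_\zeta/\sqrt d$ and $\Gamma_\eta$. We may thus use (10) with these errors.

The bound on $R_\zeta$ in (20) gives $\gamma\bar G\eta=cz+o(1+|z|)$. Therefore
$$h_d=1-m-\gamma^2+2\gamma^2\nu+c^2z^2+o(1+z^2).$$
The bound on $R_\mu$, together with $\bar G\to\infty$, gives $h_d=o(1+z^2)$. So $z$ is bounded, and (21) follows.

**Case 2: $\omega$ has a finite limit.** We use the same letters for limits. By (17), $p\to\mathbf 1\{G>\omega\}$ in probability, so $P=\bar\Phi(\omega)$. Regard $\Gamma$ as a polynomial in $(z,s,\eta,\nu)$. By Proposition 2(C) and (6), its coefficients and their $\omega$-derivatives converge to those of
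$$\bar\Gamma=P(1-m-\gamma^2+2\gamma^2\nu-c^2z^2)-(1-P)s^2+2\gamma\eta\,\varphi(\omega)(cz-s).$$
So $\Gamma\ge0$ keeps $z$ and $s$ bounded, and $\zeta,\rho\to0$. By (20), $R_\mu,R_\zeta,R_\rho$ are bounded. After rescaling, this means that $\bar\Gamma_\omega=\bar\Gamma_z=\bar\Gamma_s=0$.

Put $A=\varphi(\omega)/P$, $B=\varphi(\omega)/(1-P)$ and $J=AB=\varphi(\omega)(A+B)$. The equations for $z$ and $s$ give $cz=\gamma\eta A$ and $s=-\gamma\eta B$. The equation for $\omega$ then gives
$$2\nu-1+\eta^2(A+B)(2\omega+B-A)=-(1-m)/\gamma^2\le0. \tag{22}$$
If $\eta=0$, this proves (21).

Suppose $\eta\ne0$. We have $\bar\Gamma_\eta=2\gamma^2\eta J$. Pairing the vector in (16) with $u_\perp$ and with $v_\perp$ yields
$$J(1-\mu_c^2-\eta^2)=P\nu,\qquad \eta^2J\nu=P(1-\nu^2).$$
Hence $\nu>0$, $\eta^2J=P(1/\nu-\nu)$ and $\nu\ge P/J$. Now (22) becomes
$$2\nu-1+(1/\nu-\nu)\,\Omega\le0,\qquad \Omega:=\frac{2\omega+B}{A}-1. \tag{23}$$

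We show that (23) is impossible. Note that $B(\omega)=A(-\omega)$, $A(0)=\sqrt{2/\pi}$ and $A'(0)=2/\pi$. For $\omega\ge0$, Fact 4 gives $A-B\le2\omega$. So $\Omega\ge0$ and $(\log J)'=A-B-2\omega\le0$ there. Since $J$ is even, $J\le2/\pi$, and thus $\nu\ge\pi P/2$.

- If $\omega\le0$, then $\nu\ge\pi/4$. Also $P\le2/\pi$, which forces $\omega>-0.39$. Since $B\ge\sqrt{2/\pi}>0.78$, we get $\Omega>-1$. The left side of (23) is at least $3\pi/4-1-4/\pi>0$.
- If $0\le\omega\le0.4$, then $\nu\ge\frac\pi2\bar\Phi(0.4)>1/2$ and $\Omega\ge0$. The left side is positive.
- If $\omega\ge0.4$, consider $2\omega+B-\frac65A$. By Fact 4, its derivative is at least $2-2/\pi-6/5>0$. It is positive at $0.4$, where $A<1.07$ and $B>0.56$. So $\Omega>1/5$, and the left side is at least $\frac95\nu+\frac1{5\nu}-1\ge\frac15$.

Therefore $\eta=0$.

**Case 3: $\omega\to-\infty$.** Let $S=\rho(1-p)M$ and $\mathcal E=\{\Delta>\gamma|\omega|/2\}$. By (17), $\mathbb P(\mathcal E)=o(1/N)$. Since $|M|\le\max_j|g_j|$, this gives $\mathbb E[M^2\mathbf 1_{\mathcal E}]\to0$. Outside $\mathcal E$, we have $1-p\le e^{-\lambda}$ whenever $G>-|\omega|/4$. Consequently $p\to1$ and $S\to0$ in probability, and
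$$\mathbb E[(G+1)_+S^2]\to0. \tag{24}$$

We have $\mathbb E(H-\gamma\eta G)^2\le R\le2$, where $H=czp+\gamma\rho pG+S$. So $z$ is bounded, and then so is $\|S\|_2$. Hence $S\to0$ in $L^{3/2}$, and all terms of (4) that are linear in $S$ vanish in the limit. Using (6), we obtain
$$R=c^2z^2+\mathbb ES^2+2\gamma^2(1-\nu)+o(1),\qquad R_\mu=\frac{c\sqrt d}{\gamma}\big(\mathbb E[GS^2]+o(1)\big),$$
$$R_\eta=o(1),\qquad \zeta R_\zeta=2c^2z^2+o(1),\qquad \rho R_\rho=2\,\mathbb ES^2+o(1).$$
So $\Lambda_v$ is bounded, and (15) gives $R_\zeta u_*+R_\rho u=O(1)$.

We claim that $R_\rho=O(1)$, $\mathbb ES^2\to0$ and $R_\mu\to0$. If $\mu\to1$, then $-\omega$ is of order $\sqrt d$ by Condition 1, and the claim follows from (18) and (19). Otherwise $u_*$ and $u$ are uniformly linearly independent, so $R_\rho=O(1)$. The identity
$$u_*^\top\nabla_uR=(1-\mu^2)R_\mu-\mu\eta R_\eta+(\zeta-\mu\rho)R_\rho \tag{25}$$
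then bounds $R_\mu$, so $\mathbb E[GS^2]\to0$. By (24),
$$\mathbb ES^2=\mathbb E[(G+1)S^2]-\mathbb E[GS^2]\le o(1).$$
Thus $\rho R_\rho\to0$, and (25) now gives $R_\mu\to0$. This proves the claim.

It follows that $R_\zeta=O(1)$. Since $\zeta\to0$, we get $z\to0$. By (16), $v_\perp\to0$, so $\nu\to\pm1$. The hypothesis $R\ge\varepsilon$ excludes $\nu\to1$. Therefore $\Lambda_u\to0$ and $\Lambda_v\to2\gamma^2$, while $P\to1$. ∎

### D.2 Step 2: The Final Descent Is Fast

Fix a small $\delta>0$. Choose a positive $\bar y\in(y_c-\delta_0,y_c)$ with $I(\bar y)<\delta$ and $\theta(\bar y)<1/2$. Part (A) gives $T_\varepsilon\ge t_{\bar y}$. By (14) and Proposition 2, for all $t\ge t_{\bar y}$ we have
$$y\ge y_c-\delta_0,\qquad \Gamma\ge0,\qquad P\ge L^{-\delta},\qquad \mathbb E_Qp\ge1/2.$$
So $z=\tilde O(1)$ by (11). Since $\sqrt d\mu=O(\sqrt N+\max(-\omega,0))$, the bounds (18) and (19) give $\mu R_\mu=\tilde O(1)$. The other terms in $\Lambda_u+\Lambda_v$ are $\tilde O(1)$ directly from (4). Hence $|\Lambda_u+\Lambda_v|=\tilde O(1)$.

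By (15), $\dot u_\perp=\Lambda_uu_\perp-R_\rho v_\perp$ and $\dot v_\perp=\Lambda_vv_\perp-R_\rho u_\perp$. The squared area
$$V=\|u_\perp\|^2\|v_\perp\|^2-(u_\perp^\top v_\perp)^2\le1$$
therefore satisfies
$$\frac{d}{dt}\log V=2(\Lambda_u+\Lambda_v),\qquad V(t_{\bar y})\to1-\alpha\bar y^2>0 .$$

Split $[t_{\bar y},T_\varepsilon)$ into the times at which $\|\nabla R\|>P/N$ and the rest. Since $\dot R=-\|\nabla R\|^2$ and $0\le R\le2$, the first set has measure at most $2N^2L^{2\delta}$. On the second set, Lemma 1 makes $\log V$ grow at rate at least $2\gamma^2L^{-\delta}$. Because $V\le1$, the measure $t'$ of the second set satisfies
$$2\gamma^2L^{-\delta}\,t'\le O(1)+\tilde O(L^{2\delta}).$$
Thus $T_\varepsilon\le t_{\bar y}+L^{4\delta}$ for large $d$.

Finally, $t_{\bar y}\ge L^{I(0)-o(1)}/d$, which exceeds a positive power of $L$ that does not depend on $\delta$. For small $\delta$ we conclude that $t_{\bar y}\le T_\varepsilon\le2t_{\bar y}$, and part (B) follows from part (A). ∎
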